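\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{\,{:}\,#1\,{:}\,}

\begin{document}
\begin{center}
{\LARGE The Toda Chain in Gravity:\bigskip\\ Exact Sound Modes and Long-Time Tails}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{1cm}

\noindent\textbf{Abstract}. The linearly ramped Toda measure was introduced by Spohn as a device for computing the generalized free energy. For a quadratic potential it is the thermal state of a Toda chain standing in a uniform gravitational field. We study the dynamics in this state, for the semi-infinite chain with a free top, at arbitrary temperature $T>0$ and gravity $g>0$. Gravity turns the conserved charges into exactly Gaussian normal modes. Sound rising from infinite depth is reflected without loss, and the scattering map is the Hilbert transform. The incoming sound determines the microscopic state if and only if $T\leq g$. At every temperature the flow is Bernoulli, and the time correlations of local polynomial observables have an asymptotic expansion to all orders in $1/t$, with coefficients given by static cumulants of the Toda charges. In particular, the momentum autocorrelation decays as $-2T/(gt^2)$.

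\newpage
\section{Introduction}
\label{sec1}

For a harmonic crystal in thermal equilibrium the long time behavior is well understood. The motion is a superposition of independent Gaussian normal modes, time correlations are Fourier integrals, and an absolutely continuous phonon spectrum makes the flow Bernoulli \cite{LL75}. Anharmonic forces normally destroy this picture. Sound is damped, and even the leading decay of a time correlation is hard to establish.

For the Toda chain much progress has been made. Spohn \cite{S20} computed the free energy of its generalized Gibbs ensembles, and the corresponding large deviation principles are proved in \cite{GM22,GGKL26}. Aggarwal \cite{A25} derived the effective velocities of the quasi-particles. For thermal equilibrium at sufficiently small uniform pressure, Aggarwal and Nicoletti \cite{AN26a} proved that a tagged particle scales to Brownian motion and that space-time correlations decay as $1/t$, in the sense of distributions. For the hydrodynamic limit see \cite{AN26b}.

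The computation in \cite{S20} passes through an auxiliary measure in which the pressure grows linearly with the particle label. For this \textit{linear ramp} the thermal Lax matrix is the Dumitriu-Edelman matrix \cite{DE02}. Once the free energy has been extracted, the ramp is discarded. But a pressure which grows linearly with depth is just hydrostatic equilibrium: the thermal ramp is the Gibbs state of a column of Toda particles carrying its own weight. How does this column move?

To my knowledge the question has not been raised. The nearest studies concern the finite open chain with forces acting on its end particles \cite{DLSTT20}, and the use of force-free Toda scattering to derive the Dumitriu-Edelman theorem \cite{C24}. In this article the question is answered for the semi-infinite column in thermal equilibrium. Its top layer is strongly anharmonic, unless $T\ll g$. Nevertheless the column has exact Gaussian normal modes and reflects sound in a strictly linear way. For $T\leq g$ these modes exhaust the degrees of freedom, while for $T>g$ they do not. In both regimes we obtain the complete long time expansion of local time correlations, pointwise in the particle labels. I am not aware of such an expansion for any other infinite anharmonic chain.

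The mechanism is that the spectral measure of the Lax matrix equals a Gaussian window times a Gaussian multiplicative chaos, and that the dynamics moves the chaos past the window at constant speed. The static half of this statement belongs to an existing line of work. The infinite Dumitriu-Edelman matrix has a spectral transition at Dyson index $\beta=2$ \cite{BFS07,B10}, which in our context is $T=g$, and its characteristic polynomial is log-correlated, see \cite{BMP22,LP25}. Chhaibi and Najnudel \cite{CN19} proved that the circular analogue of the spectral measure is a multiplicative chaos for $\beta\geq2$. They anticipated a version on the line, and conjectured that for $\beta<2$ one obtains the dual chaos of \cite{BJRV13}. We need both extensions as tools. Lacking a reference, I derive them in the Appendix, using the theorem of \cite{CN19} as input. The main results are the dynamical Theorems 2.1 -- 2.3.

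\section{Toda chain in gravity, main results}
\label{sec2}

The particles have positions $q_j$ and momenta $p_j$. The axis points downwards and particle $1$ is on top. We set
\begin{equation}\label{2.1}
r_j=q_{j+1}-q_j,\qquad a_j=\ee^{-r_j/2},\qquad a_0=0.
\end{equation}
If $N$ particles rest on an immobile one at $q_{N+1}=0$, the hamiltonian reads
\begin{equation}\label{2.2}
H=\sum_{j=1}^N\big(\tfrac12p_j^2+\ee^{-r_j}-gq_j\big)=\sum_{j=1}^N\big(\tfrac12p_j^2+\ee^{-r_j}+gjr_j\big).
\end{equation}
Rescaling $p_j,a_j$ by $\sqrt T$ and time by $1/\sqrt T$ replaces $(T,g)$ by $(1,g/T)$. \textit{From now on $T=1$.} Then $\ee^{-H}$ is, up to a boundary term, the ramped measure from the Appendix of \cite{S20} with $V(x)=\frac12x^2$ and slope $P/N=g$. We keep $g>0$ fixed and let $N\to\infty$. In the resulting Gibbs state all $p_j,a_j$, $j\geq1$, are independent, $p_j$ is a unit Gaussian, and $a_j^2$ is Gamma distributed with shape $gj$ and scale $1$. Averages are denoted by $\av{\cdot}$ and joint cumulants by $\av{\cdot\,;\ldots;\cdot}$.

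The equations of motion are
\begin{equation}\label{2.3}
\frac{d}{dt}r_j=p_{j+1}-p_j,\qquad \frac{d}{dt}p_j=a_{j-1}^2-a_j^2+g,\qquad j\geq1.
\end{equation}
Call a solution tempered if $|p_j(t)|+a_j(t)=o(j)$, uniformly on bounded time intervals.\medskip\\
\textbf{Theorem 2.1}. \textit{Let $g>0$. For almost every initial condition \eqref{2.3} has a unique tempered solution. The flow preserves the Gibbs state, and for $t\neq0$ its time $t$ map is isomorphic to a Bernoulli shift. For fixed $j$ and $t\to\infty$, the displacement $(\log t)^{-1/2}\int_0^tp_j(s)\dd s$ converges in distribution to a centered Gaussian of variance $4/g$.}\medskip

The Lax matrix $L$ is the semi-infinite Jacobi matrix with $L_{j,j}=p_j$ and $L_{j,j+1}=L_{j+1,j}=a_j$. Its upper left $n\times n$ block is $L_n$. Without gravity the formal sums
\begin{equation}\label{2.4}
Q^{[m]}=\sum_{j\geq1}(L^m)_{j,j},\qquad m\geq1,
\end{equation}
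would be the conserved charges. In finite volume they are generated by
\begin{equation}\label{2.5}
S_n(z)=\tr\big[(z-L_n)^{-1}\big],\qquad \im z>0.
\end{equation}

Next we introduce the sound fields. The normalized pressure fluctuation is $y_j=(a_j^2-gj)/\sqrt{gj}$. In the harmonic approximation $p_j+y_j$ travels downwards and $p_j-y_j$ upwards, with speed $\sqrt{gj}$. The travel time between the top and label $j$ is thus $\tau_j=2\sqrt{j/g}$. For real $h\in C^\infty_\mathrm{c}(\R)$ we define, in terms of the fully nonlinear dynamics,
\begin{equation}\label{2.6}
W^\pm_t(h)=\frac{1}{\sqrt2}\sum_{j\geq1}(gj)^{-1/4}\,h(t\mp\tau_j)\big(p_j(t)\pm y_j(t)\big).
\end{equation}
Let $\mathsf{H}h(s)=\pi^{-1}\,\mathrm{p.v.}\!\int h(s')(s-s')^{-1}\dd s'$ be the Hilbert transform.\medskip\\
\textbf{Theorem 2.2}. \textit{Let $g>0$. All limits are in $L^2$ of the Gibbs state.}\smallskip\\
(i) \textit{Normal modes. The limit $Q(z)=\lim_{n\to\infty}\big(S_n(z)-\av{S_n(z)}\big)$ exists. It is a centered Gaussian field on the upper half plane with}
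\begin{equation}\label{2.7}
\av{Q(z)Q(z')}=0,\qquad \av{Q(z)\overline{Q(z')}}=-\frac{1}{g\,(z-\overline{z'})^{2}},
\end{equation}
\textit{and its value at time $t$ is $Q(z-gt)$.}\smallskip\\
(ii) \textit{Reflection. The limits $W^\pm(h)=\lim_{t\to\pm\infty}W_t^\pm(h)$ exist. Each of $W^+,W^-$ is a standard Gaussian white noise, hence extends to $h\in L^2(\R)$, and}
\begin{equation}\label{2.8}
W^+(h)=W^-(\mathsf{H}h),\qquad Q(z)=W^+(k_z),\quad k_z(s)=\big(2(z+gs)\big)^{-3/2}.
\end{equation}
(iii) \textit{Completeness. The state $\{p_j,r_j,\,j\geq1\}$ is almost surely a measurable function of the incoming sound $W^-$ if and only if $g\geq1$.}\medskip

Convergence in distribution of the centered $S_n(z)$ is a mesoscopic central limit theorem of a familiar type. The point of (i) is that the limit is a function on phase space with a linear time evolution.

A \textit{local observable} is a real polynomial in finitely many of the $p_j,r_j,a_j$. For such an $A$ the cumulant $\av{A;Q^{[m_1]};\ldots;Q^{[m_k]}}$ has only finitely many nonzero terms, by independence.\medskip\\
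\textbf{Theorem 2.3}. \textit{Let $g>0$ and let $A,B$ be local observables. Set}
\begin{equation}\label{2.9}
\kappa_{m,n}=2g\,(-1)^n\,\frac{(m+n-1)!}{m!\,n!}.
\end{equation}
\textit{Then for every integer $K\geq2$, as $|t|\to\infty$,}
\begin{align}\label{2.10}
\av{A(t);B(0)}=\sum_{k\geq1}\frac1{k!}\sum_{\mathbf{m},\mathbf{n}}\;&\prod_{i=1}^k\frac{\kappa_{m_i,n_i}}{(gt)^{m_i+n_i}}\;\av{A;Q^{[m_1]};\ldots;Q^{[m_k]}}\nonumber\\
&\times\av{B;Q^{[n_1]};\ldots;Q^{[n_k]}}+O(|t|^{-K-1}),
\end{align}
\textit{where the inner sum is over all $m_i,n_i\geq1$ with $\sum_{i=1}^k(m_i+n_i)\leq K$.}\medskip

As an example, $\av{p_j;Q^{[1]}}=1$, $\av{p_j;Q^{[3]}}=3+3g(2j-1)$, and $\av{r_j;Q^{[2]}}=-2$, while $\av{r_j;Q^{[1]};Q^{[1]}}=0$. Using also the symmetry $p\to-p$, one obtains for fixed $i,j$
\begin{align}
\av{p_i(t)p_j(0)}&=-\frac{2}{gt^2}-\frac{12\big(1+g(i+j-1)\big)}{g^3t^4}+O(t^{-6}),\label{2.11}\\
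\av{r_i(t);r_j(0)}&=\frac{12}{g^3t^4}+O(t^{-6}).\label{2.12}
\end{align}

\section{Random matrix model, multiplicative chaos}
\label{sec3}

Almost surely $\sum_j1/a_j=\infty$. By Carleman's criterion $L$ is essentially self-adjoint, and its spectral measure $\mu$ at the first site is determined by its moments. If $P_0,P_1,\ldots$ are the orthonormal polynomials of $\mu$, then $p_j,a_j$ are their recursion coefficients and
\begin{equation}\label{3.1}
f(L)_{j,l}=\int fP_{j-1}P_{l-1}\,\dd\mu .
\end{equation}
Thus an observable can be viewed as a function $A(\mu)$, which does not depend on the normalization of $\mu$. We set $D_fA=\partial_cA(\ee^{cf}\mu)|_{c=0}$. Differentiating the orthonormality relations gives
\begin{equation}\label{3.2}
D_fP_{j-1}=-\tfrac12f(L)_{j,j}P_{j-1}-\sum_{l<j}f(L)_{j,l}P_{l-1}.
\end{equation}
From the two leading coefficients one reads off
\begin{equation}\label{3.3}
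D_fr_j=f(L)_{j,j}-f(L)_{j+1,j+1},\qquad D_f(p_1+\ldots+p_j)=a_jf(L)_{j,j+1}.
\end{equation}

To describe the law of $\mu$, let $X$ be the centered Gaussian generalized field on $\R$, defined modulo constants, with covariance
\begin{equation}\label{3.4}
\av{X(h)X(h')}=-\frac2g\iint h(x)h'(y)\log|x-y|\,\dd x\dd y
\end{equation}
for test functions of integral zero. Its harmonic extension to the upper half plane is $X(z)$, and we fix the constant by $X(\ii)=0$. For $0<\kappa<\sqrt g$ the multiplicative chaos is the limit in probability
\begin{equation}\label{3.5}
N_\kappa(\dd x)=\lim_{\eta\to0}\eta^{\kappa^2/g}\,\ee^{\kappa X(x+\ii\eta)}\dd x .
\end{equation}
It has no atoms and charges every interval \cite{BP25}. We define a random measure $M$ by
\begin{equation}\label{3.6}
M=N_1\ \ (g>1),\qquad M=\lim_{\kappa\uparrow1}\frac{N_\kappa}{1-\kappa}\ \ (g=1),\qquad M=\sum_iv_i\delta_{x_i}\ \ (g<1).
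\end{equation}
The limit at $g=1$ exists in probability and is the critical chaos \cite{APS19}. For $g<1$, given $X$, the points $(x_i,v_i)$ are Poisson with intensity $N_g(\dd x)v^{-1-g}\dd v$. This is the dual chaos of \cite{BJRV13}.

The same construction on the unit circle $\T$, with covariance $-(2/g)\log|\zeta-\zeta'|$, defines measures $N_\kappa^\T$ and $M^\T$. Here $N_\kappa^\T$ is normalized to have as mean the uniform probability measure $\dd\zeta$.

We use three properties. They are standard for $N_\kappa$ \cite{BP25} and carry over to $M$ through \eqref{3.6}. For $g<1$ they refer to the conditional law given $X$.\smallskip\\
(M1) Adding a bounded continuous $f$ to $X$ multiplies $M$ by $\ee^f$, and translating $X$ translates $M$, in both cases up to a constant factor.\smallskip\\
(M2) Up to a constant factor, the restriction of $M$ to a compact interval depends only on $X$, modulo constants, in a neighborhood of that interval. Given $X$, the restrictions to disjoint intervals are independent.\smallskip\\
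(M3) For $\ell>0$, the map $x\mapsto-(\ell+\ii x)/(\ell-\ii x)$ sends $(1+x^2/\ell^2)^{-1-1/g}M(\dd x)$ to a random multiple of a copy of $M^\T$. In particular $M$ has polynomial growth.\medskip\\
\textbf{Proposition 3.1}. \textit{For every $g>0$, the spectral measure $\mu$ has the law of $\ee^{-x^2/2g}M(\dd x)$, normalized to mass one.}\medskip

The proof is in the Appendix. From now on $\mu$, and hence $L$, is realized in this way on the probability space of $(X,M)$.\medskip\\
\textit{Proof of Theorem 2.1}. We adapt Moser's solution of the open chain \cite{M75}. Let $\mu_t$ be the normalized image of $\ee^{-tx}\mu(\dd x)$ under $x\mapsto x+gt$. Since $\mu$ has all exponential moments, this is well defined, and \eqref{3.3} applies with $f(x)=-x$. The translation adds $gt$ to every $p_j$. Hence the recursion coefficients of $\mu_t$ satisfy
\begin{equation}\label{3.7}
\frac d{dt}r_j=p_{j+1}-p_j,\qquad \frac d{dt}(p_1+\ldots+p_j)=gj-a_j^2,
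\end{equation}
which is \eqref{2.3}. Completing the square yields our central identity,
\begin{equation}\label{3.8}
\mu_t(\dd x)\ \propto\ \ee^{-x^2/2g}\,M(\dd x-gt).
\end{equation}
The dynamics is therefore induced by the translation of $(X,M)$ through $gt$. In particular it preserves the Gibbs state.

The variables $p_j,a_j$ and their time derivatives have $L^4$ norm $O(\sqrt j)$. By stationarity the same holds for $\sup_{|t|\leq t_0}(|p_j(t)|+a_j(t))$, so the solution is tempered by Borel-Cantelli. For two tempered solutions with equal initial data, let $d_n(t)$ be the largest difference of their variables $p_j,a_j$ with $j\leq n$. The equations are quadratic in these variables. Thus, for $0\leq t\leq t_0$, one has $d_n(t)\leq\epsilon_nn\int_0^td_{n+1}(s)\dd s$ with $\epsilon_n\to0$, and $d_n=o(n)$. Iterating $m$ times produces a factor $t_0^m/m!$, and $m\to\infty$ gives $d_n=0$. Negative times are treated alike.

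The field $X$ modulo constants is a translation covariant function of white noise. For $g\geq1$ the flow is thus a factor of the white noise shift. For $g<1$ take in addition an independent Poisson process of unit intensity on $\R\times\R_+\times[0,1]$, and set $Z(y)=\int\ee^{-(x-y)^2}N_g(\dd x)$. To a Poisson point $(y,s,u)$ assign the $u$-quantile $x$ of $Z(y)^{-1}\ee^{-(x-y)^2}N_g(\dd x)$ and the weight $v=(Z(y)/s)^{1/g}$. The points $(x,v^{-g})$ have intensity $\sqrt\pi N_g\otimes\mathrm{Lebesgue}$. This constructs $M$, up to a constant factor, in a translation covariant way. In either case the time $t$ map is a factor of a Bernoulli shift, hence Bernoulli by Ornstein's theorem \cite{O74}.

Finally let $Y(t)=\int\ee^{-(x+gt)^2/2g}M(\dd x)$. By \eqref{3.8}, $p_1(t)=-\frac d{dt}\log Y(t)$. By \eqref{3.5} and \eqref{3.6}, the law of $\log Y(t)-X(\ii-gt)$ does not depend on $t$. The variable $X(\ii-gt)$ is a centered Gaussian of variance $(2/g)\log(1+g^2t^2/4)$. This proves the last claim for $j=1$. It follows for all $j$ since the stretches are stationary. \hfill$\Box$

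\section{Toda hierarchy, static responses}
\label{sec4}

By \eqref{3.1} -- \eqref{3.3}, for a local observable $A$ the expression $D_{f_1}\cdots D_{f_k}A$ is a polynomial in finitely many of the $p_j,r_j,a_j$ and of the matrix elements $(\prod_{i\in I}f_i)(L)_{j,l}$, $I\subset\{1,\ldots,k\}$. We take this as its definition for complex or polynomially growing $f_i$. The $D_{x^m}$ are the vector fields of the Toda hierarchy.

Two simple bounds will be used. First, for $f$ in a bounded set of $L^\infty$, integrating \eqref{3.3} bounds the recursion coefficients and stretches of $\ee^f\mu$ in terms of those of $\mu$. This justifies the differentiations under averages below. Second, $\int_{|x|>R}|x|^mP_{j-1}^2\dd\mu\leq R^{m-2k}(L^{2k})_{j,j}$ for $2k\geq m$. Hence, if $f$ vanishes on $[-R,R]$ and $|f(x)|\leq C|x|^m$, then
\begin{equation}\label{4.1}
f(L)_{j,l}=O(R^{-\infty})\quad\text{in every }L^p,\ p<\infty .
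\end{equation}
Here $O(R^{-\infty})$ means decay faster than any power.

Let $\mathcal H$ be the Gaussian Hilbert space spanned by the $X(h)$ with $\int h=0$. For $f$ in the Sobolev space $H^1(\R)$, define $\hat f\in\mathcal H$ by $\av{\hat fX(h)}=\int fh$. Writing \eqref{3.4} in Fourier space shows that $\hat f$ exists and
\begin{equation}\label{4.2}
\|\hat f\|^2\leq C\|f\|_2\|f'\|_2 .
\end{equation}
Wick products are denoted by colons, and $f_z(x)=(z-x)^{-1}$. The next lemma computes the response to $\mu\to\ee^f\mu$ in two ways, from the chaos and from the Gibbs state.\medskip\\
\textbf{Lemma 4.1}. \textit{For a local observable $A$, functions $f_i\in H^1(\R)$, integers $m_i\geq1$, and $\im z>0$,}
\begin{align}
\av{D_{f_1}\cdots D_{f_k}A}&=\av{A\wick{\hat f_1\cdots\hat f_k}},\label{4.3}\\
\av{D_{x^{m_1}}\cdots D_{x^{m_k}}A}&=g^k\av{A;Q^{[m_1]};\ldots;Q^{[m_k]}},\label{4.4}\\
\av{D_{f_z}A}&=g\lim_{n\to\infty}\av{A;S_n(z)}.\label{4.5}
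\end{align}
\textit{Proof}. By (M1) and the Cameron-Martin formula, $\av{A(\ee^f\mu)}=\av{A\exp(\hat f-\frac12\|\hat f\|^2)}$ for real $f$. Setting $f=\sum c_if_i$ and differentiating gives \eqref{4.3}.

Let $\mu_n=\sum_iw_i\delta_{\lambda_i}$ and $\sum_i\pi_i\delta_{\lambda_i}$ be the spectral measures of $L_n$ at the first and at the last site. Read backwards, $L_n$ is the matrix of Dumitriu and Edelman with $\beta=2g$. By their theorem \cite{DE02} the eigenvalues have a density proportional to
\begin{equation}\label{4.6}
\prod_{i<l}|\lambda_i-\lambda_l|^{2g}\prod_i\ee^{-\lambda_i^2/2},
\end{equation}
and $\pi$ is independent of them with the Dirichlet$(g,\ldots,g)$ law. The residues of $((z-L_n)^{-1})_{1,n}=a_1\cdots a_{n-1}/\det(z-L_n)$ show that
\begin{equation}\label{4.7}
w_i\ \propto\ \pi_i^{-1}\prod_{l\neq i}|\lambda_i-\lambda_l|^{-2}.
\end{equation}
Thus multiplying $\mu_n$ by $\ee^f$ amounts to multiplying $\pi_i$ by $\ee^{-f(\lambda_i)}$ and normalizing. The image of the Dirichlet law under this map has the relative density
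\begin{equation}\label{4.8}
\prod_i\ee^{gf(\lambda_i)}\Big(\sum_i\pi_i\ee^{f(\lambda_i)}\Big)^{-ng}.
\end{equation}
Let $A$ depend only on labels $j<d$, and let $n>d$. For bounded real $f$ we conclude that
\begin{equation}\label{4.9}
\av{A(\ee^f\mu_n)}=\av{A\,\ee^{U}},\qquad U=g\,\tr[f(L_n)]-ng\log\big(\ee^{f(L_n)}\big)_{n,n},\qquad\av{\ee^U}=1.
\end{equation}

Put $f=\sum c_if_i$ and take the coefficient of $c_1\cdots c_k$. On the right it is the corresponding coefficient of $\sum_l\frac1{l!}\av{A;U;\ldots;U}$, with $l$ entries $U$. By dominated convergence the resulting identity extends to $f_i=x^{m_i}$. The trace is then a sum of terms of bounded range, while the relevant Taylor coefficients of the second term of $U$ depend only on labels within a bounded distance of $n$. For large $n$, every cumulant containing both $A$ and such a coefficient vanishes by independence. This proves \eqref{4.4}.

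With $G=(z-L_n)^{-1}$, the first order of \eqref{4.9} reads
\begin{equation}\label{4.10}
\av{D_{f_z}A(\mu_n)}=g\av{A;S_n(z)}-ng\av{A;G_{n,n}}.
\end{equation}
The left side tends to $\av{D_{f_z}A}$ by strong resolvent convergence. Setting $a_d=0$ makes $G_{n,n}$ independent of $A$ and changes it by at most $a_d|G_{n,d}|/\im z$. Outside an event of probability $O(n^{-\infty})$ one has $\max_{j<n}a_j\leq n^{2/3}$, and then the Combes-Thomas estimate gives $|G_{n,d}|\leq C\exp(-cn^{1/3})$. Hence the last term of \eqref{4.10} tends to zero. \hfill$\Box$

\section{Normal modes and the reflection of sound}
\label{sec5}

We first need an estimate on $S_n$ which remains valid near the spectral edge. The method, a loop equation tested against a power of its own leading term, is taken from \cite{BMP22}. Set
\begin{equation}\label{5.1}
\omega_n(z)=\sqrt{z^2-4gn},\quad \im\omega_n>0,\qquad s_n(z)=\frac{z-\omega_n(z)}{2g}.
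\end{equation}
The function $s_n/n$ is the Stieltjes transform of a semicircle law, so $\im s_n<0$.\medskip\\
\textbf{Lemma 5.1}. (i) \textit{For each $c>0$ there is a $C$ such that $\av{|S_n(z)-s_n(z)|^4}\leq C$ whenever $\im z\geq c$ and $\im\omega_n(z)\geq c|\omega_n(z)|$.}\\
(ii) \textit{For fixed $z$, $\av{|S_n(z)-\av{S_n(z)}|^2}\to1/\big(4g(\im z)^2\big)$ as $n\to\infty$.}\medskip\\
\textit{Proof}. We drop the index $n$ and set
\[
\Delta=S-s,\qquad \Pi=gS^2-zS+n=\Delta(g\Delta-\omega),\qquad \Lambda=|\Delta|+|\omega| .
\]
Integration by parts in \eqref{4.6} gives, for smooth bounded $F$ with bounded derivatives,
\begin{equation}\label{5.2}
\big\langle(\Pi+(g-1)S')F\big\rangle=-\Big\langle\sum_i\frac{\partial_{\lambda_i}F}{z-\lambda_i}\Big\rangle .
\end{equation}
Choose $F=\Pi\,\overline\Pi^2$. We have $\partial_{\lambda_i}\Pi=(2g\Delta-\omega)(z-\lambda_i)^{-2}$. Since $|\im s|\leq|\omega|/2g$, also $\sum_i|z-\lambda_i|^{-2}=|\im S|/\im z\leq C\Lambda$. Therefore $\av{|\Pi|^4}\leq C\av{|\Pi|^3\Lambda+|\Pi|^2\Lambda^2}$, and by Young's inequality $\av{|\Pi|^4}\leq C\av{\Lambda^4}$.

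On the other hand $\im S<0$ implies
\[
|g\Delta-\omega|=|gS-\tfrac12(z+\omega)|\geq\tfrac12\im\omega\geq\tfrac12c|\omega|,
\]
and hence $|g\Delta-\omega|\geq c'\Lambda$. Thus $\av{|\Delta|^4\Lambda^4}\leq C\av{\Lambda^4}$. Both factors on the left increase with $|\Delta|$, so the left side is at least $\av{|\Delta|^4}\av{\Lambda^4}$. This proves (i).

For fixed $z$ one has $\omega=2\ii\sqrt{gn}+o(1)$. By (i) and Cauchy's formula, $\Delta$ and $S'$ are bounded in $L^4$. With $F=\overline{S-\av S}$, equation \eqref{5.2} becomes
\begin{align*}
\omega\,\av{|S-\av S|^2}&=\Big\langle\sum_i\frac1{(z-\lambda_i)(\bar z-\lambda_i)^2}\Big\rangle+O(1)\\
&=\Big\langle\frac{S-\overline S}{(z-\bar z)^2}-\frac{\overline{S'}}{z-\bar z}\Big\rangle+O(1)=\frac{\omega}{4g(\im z)^2}+O(1).
\end{align*}
This proves (ii). \hfill$\Box$\medskip\\
\textit{Proof of Theorem 2.2}. We \textit{define} $Q(z)=-\partial_zX(z)$, with $\partial_z$ the Wirtinger derivative. Up to functions of a single variable, $X(z)$ has covariance $-(2/g)\log|z-\overline{z'}|$. Hence $gQ(z)=\hat f_z$ and \eqref{2.7} holds. The translation in \eqref{3.8} maps $Q(z)$ to $Q(z-gt)$. At this stage $Q(z)$ is not known to be a function of $L$.\smallskip

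\textit{Step 1: overlap with momentum and pressure.} By \eqref{4.3} and \eqref{4.5},
\begin{equation}\label{5.3}
\av{A\,Q(z)}=\lim_{n\to\infty}\av{A;S_n(z)}
\end{equation}
for local $A$. Let $\Sigma_n(z)=\sum_{j\leq n}\av{((z-L)^{-1})_{j,j}}$. Gaussian integration by parts in \eqref{5.3} gives $\av{p_jQ(z)}=\av{((z-L)^{-2})_{j,j}}$. By stationarity it follows that $\av{(p_1+\ldots+p_n)(t)\,Q(z)}=-\Sigma_n'(z+gt)$. Differentiating in $t$ and using \eqref{3.7}, we obtain
\begin{equation}\label{5.4}
\av{p_jQ(z)}=\Sigma_{j-1}'(z)-\Sigma_j'(z),\qquad\av{y_jQ(z)}=\sqrt{g/j}\;\Sigma_j''(z).
\end{equation}
Setting $a_n=0$ changes the resolvent of $L$ by an operator of rank at most $2$ and norm at most $2/\im z$. Therefore
\begin{equation}\label{5.5}
|\Sigma_n(z)-\av{S_n(z)}|\leq4/\im z .
\end{equation}

\textit{Step 2: overlap with a sound pulse.} Let $t\to\pm\infty$ and write $\sigma_j=t\mp\tau_j$. By stationarity,
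\begin{equation}\label{5.6}
\av{W_t^\pm(h)Q(z)}=\frac1{\sqrt2}\sum_j(gj)^{-1/4}h(\sigma_j)\,\av{(p_j\pm y_j)\,Q(z+gt)}.
\end{equation}
The sum has $O(|t|)$ terms. For these $\sigma_j$ is bounded, $2\sqrt{gj}\sim g|t|$, and $|\sigma_{j+1}-\sigma_j|\sim(gj)^{-1/2}$. Since $\omega_j(z+gt)^2=(z+g\sigma_j)(z+2gt-g\sigma_j)$,
\begin{equation}\label{5.7}
\omega_j(z+gt)=\varepsilon_\pm\big(2g|t|\,(z+g\sigma_j)\big)^{1/2}\big(1+O(|t|^{-1})\big),\qquad\varepsilon_+=1,\quad\varepsilon_-=\ii,
\end{equation}
with the principal branch, locally uniformly in $z$. So Lemma 5.1 (i) applies at $z+gt$. By \eqref{5.5} and Cauchy's formula, $\Sigma_j-s_j$ and its first two derivatives are $O(1)$ there.

We may therefore replace $\Sigma_j$ by $s_j$ when inserting \eqref{5.4} in \eqref{5.6}. For the $y_j$ terms the error is $O(|t|\cdot|t|^{-3/2})$. For the $p_j$ terms we sum by parts; the error is bounded by a constant times the total variation of $(gj)^{-1/4}h(\sigma_j)$, which is $O(|t|^{-1/2})$. Now
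\[
-\partial_ns_n'(z)=z\,\omega_n^{-3},\qquad s_n''(z)=2n\,\omega_n^{-3}.
\]
Thus $p_j$ and $\pm y_j$ each contribute $gt\,\omega_j(z+gt)^{-3}(1+o(1))$. By \eqref{5.7} the sum is a Riemann sum, and
\begin{equation}\label{5.8}
\lim_{t\to\infty}\av{W_t^+(h)Q(z)}=\int hk_z,\qquad\lim_{t\to-\infty}\av{W_t^-(h)Q(z)}=-\ii\int hk_z .
\end{equation}

\textit{Step 3: no loss of norm.} One has
\begin{equation}\label{5.9}
k_z(s)=\frac{\ee^{-3\pi\ii/4}}{\sqrt{2\pi}}\int_0^\infty\sqrt\xi\;\ee^{\ii\xi(z+gs)}\dd\xi .
\end{equation}
Hence the $k_z,\overline{k_z}$ span a dense subspace of $L^2(\R)$, and $\mathsf Hk_z=-\ii k_z$. By Plancherel,
\[
\int k_zk_{z'}=0,\qquad\int k_z\overline{k_{z'}}=-\frac1{g\,(z-\overline{z'})^2}.
\]
This agrees exactly with \eqref{2.7}. Therefore \eqref{2.8} and its complex conjugate define two isometries $W^\pm$ of the real space $L^2(\R)$ onto $\mathcal H$, that is, two white noises. They are onto because $Q$ determines $X$ linearly.

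The $p_j,y_j$ are orthonormal, so $\av{W_t^\pm(h)^2}\to\int h^2$. By \eqref{5.8}, $\av{W_t^\pm(h)W^\pm(h')}\to\int hh'$ for a dense set of $h'$, hence for all $h'$. Choosing $h'=h$ gives
\[
\big\langle\big(W_t^\pm(h)-W^\pm(h)\big)^2\big\rangle\to0 .
\]
This proves (ii). It also shows that $X$, and with it $Q(z)$, is a function of $L$.\smallskip

\textit{Step 4: conclusion.} Local observables are dense in $L^2$ of the Gibbs state. By \eqref{5.3} and Lemma 5.1 (ii), $S_n(z)-\av{S_n(z)}$ converges weakly to $Q(z)$, and the norms converge to the norm of $Q(z)$. This proves (i).

The fields $W^-$ and $X$ generate the same $\sigma$-algebra. For $g\geq1$, $M$ is a function of $X$, and so is $L$. For $g<1$, given $X$, the atoms of $\mu$ come from a Poisson process whose spatial intensity $N_g$ has no atoms. Two conditionally independent samples of $\mu$ thus have almost surely no atom in common, and $\mu$ is not a function of $X$. This proves (iii). \hfill$\Box$

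\section{Equilibrium time correlations}
\label{sec6}

According to \eqref{3.8}, the observables $B(0)$ and $A(t)$ probe the field $X$ in two windows at distance $g|t|$. Theorem 2.3 is the multipole expansion of the logarithmic interaction between these windows.\medskip\\
\textit{Proof of Theorem 2.3}. Throughout $R=|t|^{1/2}$.\smallskip

\textit{Step 1: localization.} Let $\mu^R$ be the restriction of $\mu$ to $[-R,R]$, and let $A_R$ be $A(\mu^R)$ clipped to the range $[-R,R]$. We claim that
\begin{equation}\label{6.1}
\av{(A-A_R)^2}=O(R^{-\infty}).
\end{equation}
Let $A$ depend only on labels $j<d$. The Gram matrices of $P_0,\ldots,P_{d-1}$ with respect to $\mu^R$ and $x\mu^R$ are $1-E$ and $L_d-E'$. By \eqref{4.1}, $E$ and $E'$ are $O(R^{-\infty})$ in every $L^p$. If $\|E\|\leq\frac12$, the Cholesky factorization $1-E=\Gamma\Gamma^\mathrm{T}$ satisfies $\|\Gamma-1\|\leq C\|E\|$. The $d\times d$ Jacobi block of $\mu^R$ equals $\Gamma^{-1}(L_d-E')(\Gamma^\mathrm{T})^{-1}$, and its off-diagonal entries are $a_j\Gamma_{j+1,j+1}/\Gamma_{j,j}$. On this event the changes of $p_j,a_j,r_j$, $j<d$, are therefore $O(R^{-\infty})$ in every $L^p$. The events $\|E\|>\frac12$ and $|A|>R$ have probability $O(R^{-\infty})$, and always $|A-A_R|\leq|A|+R$. This proves \eqref{6.1}.

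Let $\mathcal H_R\subset\mathcal H$ be the closed span of the $X(h)$ with $\int h=0$ and $h$ supported in $(-2R,2R)$. Let $\tilde A,\tilde B$ be the conditional expectations of $A_R,B_R$ given $X$. By (M2) they are measurable with respect to $\mathcal H_R$, and for large $|t|$ the variables $A_R(t)$ and $B_R(0)$ are conditionally independent. Hence
\begin{equation}\label{6.2}
\av{A(t);B(0)}=\av{\tilde A(t);\tilde B(0)}+O(|t|^{-\infty}).
\end{equation}

\textit{Step 2: multipole expansion.} For $|x|,|y|<2R$ and large $|t|$, modulo functions of $x$ alone and of $y$ alone,
\begin{equation}\label{6.3}
-\frac2g\log|x-gt-y|=\sum_{m,n\geq1}c_{m,n}x^my^n,\qquad c_{m,n}=\frac{\kappa_{m,n}}{g^2(gt)^{m+n}}.
\end{equation}
Fix a smooth $\chi$ which equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $f_m(x)=x^m\chi(x/R)$ and let $e_m$ be the projection of $\hat f_m$ onto $\mathcal H_R$. By \eqref{4.2},
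\begin{equation}\label{6.4}
\|e_m\|\leq\|\hat f_m\|\leq C(4R)^m .
\end{equation}
Equation \eqref{6.3} says that the compression of the time shift to $\mathcal H_R$ is the operator $\sum_{m,n}c_{m,n}\av{e_m\,\cdot\,}\,e_n$. On the $k$-th Wiener chaos over $\mathcal H_R$ the compressed shift is its $k$-th tensor power. Therefore
\begin{equation}\label{6.5}
\av{\tilde A(t);\tilde B(0)}=\sum_{k\geq1}\frac1{k!}\sum_{\mathbf m,\mathbf n}\prod_{i=1}^kc_{m_i,n_i}\;\av{\tilde A\wick{e_{m_1}\cdots e_{m_k}}}\,\av{\tilde B\wick{e_{n_1}\cdots e_{n_k}}}.
\end{equation}
A Wick product of $k$ factors has norm at most $\sqrt{k!}$ times the product of their norms. Also $|c_{m,n}|\leq C(2/g|t|)^{m+n}$. By \eqref{6.4}, the terms of \eqref{6.5} with $\sum_i(m_i+n_i)=l$ have an absolute sum at most $(CR/|t|)^l=(C|t|^{-1/2})^l$, with $C$ independent of $l$ and $t$. Thus the terms with $l\geq2K+2$ contribute $O(|t|^{-K-1})$.\smallskip

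\textit{Step 3: the coefficients.} Finitely many terms remain. The conditional expectation of $\wick{\hat f_{m_1}\cdots\hat f_{m_k}}$ given $\mathcal H_R$ is $\wick{e_{m_1}\cdots e_{m_k}}$. Hence
\begin{align*}
\av{\tilde A\wick{e_{m_1}\cdots e_{m_k}}}&=\av{A_R\wick{\hat f_{m_1}\cdots\hat f_{m_k}}}\\
&=\av{D_{f_{m_1}}\cdots D_{f_{m_k}}A}+O(R^{-\infty})\\
&=g^k\av{A;Q^{[m_1]};\ldots;Q^{[m_k]}}+O(R^{-\infty}).
\end{align*}
The second line uses \eqref{6.1}, \eqref{6.4}, \eqref{4.3}, and the third uses \eqref{4.1}, \eqref{4.4}. The same holds for $B$. Inserting this in \eqref{6.5} gives the terms of \eqref{2.10}, and those with $K<l<2K+2$ are $O(|t|^{-K-1})$. \hfill$\Box$

\section{Conclusions}
\label{sec7}

At uniform pressure the charges $\tr[f(L)]$ are conserved and label the generalized Gibbs ensembles. In the semi-infinite column their fluctuations are instead translated in the spectral parameter, and by \eqref{2.8} they are the same variables as the sound waves at infinite depth. For $T\leq g$ nothing else is left: the nonlinear column is measurably conjugate to the shift of its incoming white noise. For $T>g$ the state also contains the eigenvalues and norming constants of $L$, which one may think of as solitons. Given the sound, they form the Poisson process in \eqref{3.6}, up to the Gaussian window and normalization, and each eigenvalue increases at rate $g$. The expansion \eqref{2.10} has the same form on both sides of the transition.

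The results concern fixed $g>0$. The error terms are not uniform as $g\to0$, and no statement about the chain at uniform pressure follows. Nor is the series \eqref{2.10} claimed to converge. It would be of interest to add a load on the top particle, so that the pressure is $P+gj$ with $P>0$. The Gibbs state is still a product measure, but the spectral measure no longer evolves by a tilt and a translation. I do not know whether sound is then still reflected without loss.

\appendix
\section{Appendix: spectral measure of the linear ramp}
\label{secA}

We prove Proposition 3.1 through a scaling limit from the circle. For orthogonal polynomials on $\T$ see \cite{Si05}. Let $\alpha_j$, $j\geq0$, be independent points of the unit disk with densities proportional to $(1-|\alpha|^2)^{g(j+1)-1}$. Let $\sigma$ be the probability measure on $\T$ with these Verblunsky coefficients. Its monic orthogonal polynomials and their reversals are $\Psi_j,\Psi_j^*$. We use the following input.\medskip\\
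\textbf{Theorem A.1}. \cite[Theorem 2.1]{CN19} \textit{For $g\geq1$, $\sigma$ has the law of $M^\T/M^\T(\T)$.}\medskip\\
\textit{(i) Finite approximations.} Multiplication by $\zeta$, expressed in the orthonormal polynomials, has the Hessenberg matrix
\begin{equation}\label{A.1}
\mathcal G_{j,l}=-\bar\alpha_l\alpha_{j-1}\rho_j\cdots\rho_{l-1}\ \ (j\leq l),\qquad\mathcal G_{l+1,l}=\rho_l=(1-|\alpha_l|^2)^{1/2},
\end{equation}
with $\alpha_{-1}=-1$. Replace $\alpha_{n-1}$ by an independent uniform $\eta\in\T$. This gives an $n\times n$ unitary matrix with spectral measure $\sigma_n=\sum_iw_i\delta_{\lambda_i}$, and $\sigma_n\to\sigma$ weakly.

Reflecting the matrix in its antidiagonal shows that its spectral measure $\sum_i\pi_i\delta_{\lambda_i}$ at the last site has the Verblunsky coefficients
\begin{equation}\label{A.2}
-\eta\bar\alpha_{n-2},\ \ldots,\ -\eta\bar\alpha_0,\ \eta .
\end{equation}
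By Killip and Nenciu \cite[Proposition 4.2]{KN04}, the $\lambda_i$ then form the circular $\beta$-ensemble with $\beta=2g$, and $\pi$ is an independent Dirichlet$(g,\ldots,g)$ vector. The corner element of the resolvent again yields \eqref{4.7}, and therefore \eqref{4.8} remains valid.

Three known facts on $\chi_n(\zeta)=\prod_i(1-\zeta\bar\lambda_i)$ are needed. First, $X_n=-2\log|\chi_n|$ converges in distribution, locally uniformly in the disk, to the harmonic extension $X^\T$ of the circular field \cite{JM15}, \cite[Section 3]{CN19}. Second and third, for $b>-\frac12$,
\begin{equation}\label{A.3}
\av{|\chi_n(\zeta)|^{2b}}\leq C_b(1-|\zeta|^2)^{-b^2/g}\ \ (|\zeta|<1),\qquad\av{|\chi_n(1)|^{2b}}\leq C_b\,n^{b^2/g}.
\end{equation}
For the left bound write $\chi_n=\Psi_{n-1}^*-\eta\zeta\Psi_{n-1}$, use $|\Psi_{n-1}|\leq|\Psi^*_{n-1}|$, and average over $\eta$. Then apply Jensen's inequality to the martingale $-2\log|\Psi_n^*(\zeta)|$, which is closed by a copy of $X^\T(\zeta)$ \cite[Section 3]{CN19}. The right bound follows from the Morris integral, by which the moment equals $\prod_{j=0}^{n-1}\Gamma(1+gj)\Gamma(1+gj+2b)/\Gamma(1+gj+b)^2$.\medskip\\
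\textit{(ii) Theorem A.1 holds also for $g<1$.} Let $Z_n=\Gamma(1+gn)/\Gamma(1+g)^n$ be the partition function of the circular ensemble. Set $c_n=nZ_{n-1}/Z_n\sim Cn^{1-g}$ and
\begin{equation}\label{A.4}
\nu_n=\frac1{c_n}\sum_i\prod_{l\neq i}|\lambda_i-\lambda_l|^{-2g}\,\delta_{\lambda_i}.
\end{equation}
We will show that $\nu_n\to N^\T_g$ in distribution. The weight of $\lambda_i$ cancels its interaction with the other points. Thus, for $F\geq0$,
\begin{equation}\label{A.5}
\Big\langle\int\nu_n(\dd\zeta)F(\zeta,\lambda)\Big\rangle_n=\int\dd\zeta\,\av{F(\zeta,\lambda\cup\{\zeta\})}_{n-1}.
\end{equation}
Call the probability measure on the right the rooted law. Under it $X_n=X_{n-1}+\ell_\zeta$, with $\ell_\zeta=-2\log|\zeta-\cdot|$, and
\begin{equation}\label{A.6}
\nu_n=\frac{c_{n-1}}{c_n}|\zeta-\cdot|^{-2g}\nu_{n-1}+\frac1{c_n}|\chi_{n-1}(\zeta)|^{-2g}\delta_\zeta .
\end{equation}
The last term tends to zero in probability, by the right bound in \eqref{A.3} with small negative $b$.

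To control the first term, fix $0<\delta<(1-g)/3$. For $r\leq\frac12$ let $I_r=\{\zeta\in\T:|\zeta-1|\leq r\}$, and let $E_r$ be the event $|\chi_n(1-r)|\geq r^\delta$. By \eqref{A.3} with $b=-g\delta$, its complement has probability at most $Cr^{g\delta^2}$. By \eqref{A.5}, and \eqref{A.3} with $b=g$,
\[
\av{\nu_n(I_r)1_{E_r}}\leq Cr\,\mathrm{Prob}\big(2r|\chi_{n-1}(1-r)|\geq r^\delta\big)\leq Cr^{1+g-2g\delta}.
\]
Hence $\mathrm{Prob}(\nu_n(I_r)>r^{2g+\delta})\leq Cr^c$ for some $c>0$, uniformly in $n$. Summing over dyadic $r$, we find
\[
\int_{I_\epsilon}|1-\zeta|^{-2g}\nu_n(\dd\zeta)\leq C\epsilon^\delta\quad\text{with probability at least }1-C\epsilon^c .
\]
By rotation invariance and \eqref{A.6} this has two consequences. The mass $\nu_n(\T)$ is tight under the rooted law, which means that it is uniformly integrable under the original law. Moreover, under the rooted law the mass within distance $\epsilon$ of the root tends to zero in probability, as $n\to\infty$ and then $\epsilon\to0$. So in every subsequential limit $(X^\T,\nu)$ of $(X_n,\nu_n)$ the measure $\nu$ has no atoms.

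Write $N=N_g^\T$. Let $F\geq0$ be a bounded continuous function of the field. Let $\phi\geq0$ be continuous on $\T$, and let $\psi\geq0$ be continuous on $\T^2$ and vanish near the diagonal. We apply \eqref{A.5} once, with uniform integrability, and twice, with Fatou's lemma. This gives
\begin{align*}
\av{\nu(\phi)F(X^\T)}&=\int\dd\zeta\,\phi(\zeta)\av{F(X^\T+\ell_\zeta)},\\
\av{\nu^{\otimes2}(\psi)F(X^\T)}&\leq\iint\dd\zeta\dd\zeta'\,\frac{\psi(\zeta,\zeta')}{|\zeta-\zeta'|^{2g}}\av{F(X^\T+\ell_\zeta+\ell_{\zeta'})}.
\end{align*}
By the Girsanov formula for multiplicative chaos, the right sides equal $\av{N(\phi)F(X^\T)}$ and $\av{N^{\otimes2}(\psi)F(X^\T)}$. Since $\nu^{\otimes2}$ does not charge the diagonal, $\nu(\phi)$ has conditional mean $N(\phi)$ and conditional second moment at most $N(\phi)^2$, given $X^\T$. Therefore $\nu=N$.

By \eqref{4.7}, $\sigma_n$ is distributed as the normalization of $\sum_i\xi_i^{-1}\nu_n(\{\lambda_i\})^{1/g}\delta_{\lambda_i}$, where the $\xi_i$ are independent Gamma variables of shape $g$, independent of $\lambda$. One has $1-\av{\ee^{-s/\xi_1}}\sim Cs^g$ as $s\to0$, and the largest atom of $\nu_n$ tends to zero. The Laplace functional of this measure thus converges to $\av{\exp(-C\int\phi^g\dd N)}$. This is the Laplace functional of a constant multiple of $M^\T$, which proves the claim.\medskip\\
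\textit{(iii) Inserting a weight.} Now let $g>0$ be arbitrary. For an integer $k\geq1$ let $\sigma^{(k)}$ be the normalization of $|1-\zeta|^{2k}\sigma$. We use the deformed Verblunsky coefficients of \cite{BNR09}, in the convention
\begin{equation}\label{A.7}
\gamma_j=\alpha_jB_j,\qquad B_j=\frac{\Psi_j(1)}{\Psi_j^*(1)}=\prod_{l<j}\frac{1-\bar\gamma_l}{1-\gamma_l}.
\end{equation}
By rotation invariance the $\gamma_j$ of $\sigma_n$ have the same joint law as $(\alpha_0,\ldots,\alpha_{n-2},\eta)$. According to \eqref{4.8}, multiplying $\sigma_n$ by $|1-\zeta|^{2k}$ changes this law by the density
\[
\prod_i|1-\lambda_i|^{2kg}\Big(\sum_i\pi_i|1-\lambda_i|^{2k}\Big)^{-ng}.
\]
The first factor equals $\prod_{j<n}|1-\gamma_j|^{2kg}$. The second depends only on the first $k$ coefficients in \eqref{A.2}, hence by \eqref{A.7} only on $\gamma_{n-k-1},\ldots,\gamma_{n-1}$. Letting $n\to\infty$, the deformed coefficients of $\sigma^{(k)}$ are independent, with densities proportional to
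\begin{equation}\label{A.8}
(1-|\gamma_j|^2)^{g(j+1)-1}\,|1-\gamma_j|^{2kg}.
\end{equation}
\textit{(iv) Scaling limit.} Put $\epsilon=(2/gk)^{1/2}$, and parametrize the coefficients of $\sigma^{(k)}$ as
\[
\bar\gamma_{j-1}=-(1-\epsilon^2a_j^2)^{1/2}\ee^{\ii\epsilon p_j},\qquad a_j>0,\quad|\epsilon p_j|\leq\pi .
\]
As $k\to\infty$, $(|1-\gamma_{j-1}|/2)^{2kg}$ converges to $\exp(-a_j^2-\frac12p_j^2)$ and is bounded by $\exp(-c(a_j^2+p_j^2))$. By \eqref{A.8}, the law of these $p_j,a_j$ converges to the Gibbs state. Choose a coupling in which they converge almost surely. From \eqref{A.1} and \eqref{A.7}, $\alpha_l\to-1$ and, with $\gamma_{-1}=-1$,
\[
\mathcal G_{l,l}=\bar\gamma_l\Big(1-\frac{1-|\gamma_{l-1}|^2}{1-\gamma_{l-1}}\Big)=-1-\ii\epsilon p_{l+1}+O(\epsilon^2).
\]
Furthermore $\mathcal G_{l+1,l}=\epsilon a_{l+1}$ and $\mathcal G_{l,l+1}=-\epsilon a_{l+1}+O(\epsilon^2)$, while all other entries are $O(\epsilon^2)$. Thus $\ii(1+\mathcal G)/\epsilon$ converges entrywise to a matrix which is conjugate to $L$ by a diagonal unitary.

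Consider the image of $\sigma^{(k)}$ under $\zeta\mapsto\ii(1+\zeta)/\epsilon$. Since $\mathcal G$ is Hessenberg, each mixed moment of this planar measure involves finitely many entries and converges to the corresponding moment of $\mu$. As $\mu$ is determined by its moments, the image converges weakly to $\mu$.

On the other hand, apply Theorem A.1, part (ii), and (M3) with $\ell=2/\epsilon$. The same image is then distributed as the normalization of
\[
\Big(1+\frac{x^2}{2gk}\Big)^{-k-1-1/g}M(\dd x),
\]
transported by $x\mapsto x/(1-\ii\epsilon x/2)$. By dominated convergence this tends to the normalization of $\ee^{-x^2/2g}M(\dd x)$. Proposition 3.1 follows. \hfill$\Box$

\end{document}
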